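# Scalable Sampling under Any Mergeable Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng's ScaSRS draws a uniform sample of size $k$ in one pass while leaving only $O(\sqrt k)$ items undecided. We show that a square-root waiting list suffices for every constraint that is cheap to check and not too rare. Suppose the constraint can be checked from an $H$-bit mergeable summary, and a Bernoulli sample of rate $p=k/n$ satisfies it with probability at least $e^{-L}$. Our algorithm, ScaCS, draws from the conditional distribution in one pass, with total variation error $\delta$. It wait-lists $O(\sqrt{kH\ell})+(H+\ell)^{O(1)}/p$ items, where $\ell=L+\ln(4n/\delta)$, and its storage is $(\sqrt k+1/p)(H+\ell)^{O(1)}$. The leading term of the waiting list is optimal up to logarithmic factors. For $m$ arbitrarily overlapping strata, ScaCS samples uniformly among the proportionally allocated samples, with storage polynomial rather than exponential in $m$.

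## 1 Introduction

A sample usually has to meet more requirements than having the right size. A survey has quotas for age, region and education at once. A test set should represent every label of a multi-label corpus, and a treatment group should be balanced on its covariates. The natural design gives every acceptable sample the same probability, which maximizes entropy (Tillé & Wilhelm, 2017). We study the following general form of it.

**Definition 1.** *Let $(M,+,0)$ be a commutative monoid with at most $2^H$ elements, $H\ge1$. Each of $n$ items has a label $a_i\in M$ and a probability $p_i\in[p,1/2]$. Let $X_i$ be independent Bernoulli$(p_i)$ variables, let $k=\sum_ip_i$, and call $F=\sum_iX_ia_i$ the summary. Constrained sampling with constraint $\mathcal C\subseteq M$ draws $X$ conditionally on $F\in\mathcal C$.*

If the $p_i$ are equal and $\mathcal C$ fixes the size, this design is uniform over the acceptable samples. Summaries include counters, integer totals, minima, maxima, linear sketches with a fixed seed, and tuples of these. They also cover every deterministic streaming test with $2^H$ states whose verdict does not depend on the order of its input. To obtain $M$ from such a test, identify two sequences when no continuation distinguishes them.

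We use the model of Meng (2013). The data are read once, and accepting or rejecting an item is final. Accepted items are output and cost no storage, while undecided items must be kept. Meng treated one counter, and $m$ counters of disjoint strata. In both cases the items within a stratum are interchangeable. For a general summary all labels may differ, and $\mathcal C$ may be arbitrary and exponentially unlikely.

We prove that the ability to check a constraint in small space implies the ability to sample under it with a short waiting list. If $\Pr\{F\in\mathcal C\}\ge e^{-L}$, it suffices to leave
$$O(\sqrt{kH\ell})+(H+\ell)^{O(1)}/p,\qquad \ell=L+\ln(4n/\delta),$$
items undecided (Theorem 5). Nothing is assumed about the labels or their order, and $\mathcal C$ may be disclosed after the pass. The theorem concerns storage. The running time is exponential in $H$, and the general problem is NP-hard.

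Section 2 reviews earlier algorithms. Section 3 presents ScaCS and its analysis. Section 4 applies it to overlapping strata, and Section 5 discusses implementation and proves lower bounds.

## 2 Constrained Sampling Algorithms

The simplest method draws Bernoulli samples until one is acceptable. It is known as rejective sampling (Fuller, 2009) or rerandomization (Morgan & Rubin, 2012). It needs about $e^L$ trials and cannot commit to any item before the winning trial is known.

Better methods exist for stored populations. De Azevedo & Gölz (2026) sample maximum-entropy panels under quotas, and Lu et al. (2026) use a Metropolis chain for rerandomization. Guo et al. (2026) sample a particular well-balanced Ising design in polynomial time. These methods revisit the data. The cube method (Deville & Tillé, 2004) meets linear quotas up to rounding, but its output is not uniform.

Streaming and parallel algorithms are available for simple random samples and disjoint strata (Meng, 2013; Sanders et al., 2018; Nguyen et al., 2019). ScaSRS gives each item a uniform key and wait-lists it only if the key is close to $p$, which costs $O(\sqrt{mk})$ storage for $m$ disjoint strata. Overlapping strata can be cut into $2^m$ disjoint cells. The bound then becomes $\sqrt{2^mk}$, which exceeds $k$ once $m>\log_2k$. We know of no earlier one-pass uniform sampler with a square-root waiting list that avoids this exponential cost.

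Feldman et al. (2010) proved a general theorem about the same class of tests: order-independent streaming computations can be distributed with comparable storage. Their simulation, like ours, takes superpolynomial time. It evaluates a test but does not sample under it.

Our starting point is sequential conditioning (Jerrum et al., 1986), written with keys in Algorithm 1. Such couplings are also used to compare regular and binomial random graphs (Kim & Vu, 2004; Dudek et al., 2017).

**Algorithm 1** Sequential Conditioning

```
Draw y from the law of F given F ∈ C.
for i = 1 to n do
    Let q_i = Pr{X_i = 1 | X_1, ..., X_{i-1}, F = y}.
    Draw a key U_i from U(0,1). Select item i if U_i < q_i.
end for
```

Algorithm 1 is exact, but $q_i$ depends on the future of the stream through a distribution on $2^H$ points. We will show that $q_i$ is usually close to $p_i$, that this can be certified during the pass, and that the remaining decisions can be made from small sketches.

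## 3 ScaCS: A Scalable Constrained Sampling Algorithm

Write $[a]$ for the point mass at $a\in M$, $*$ for convolution, and $\|\cdot\|$ for the $\ell_1$ norm. For a set $A$ of items, $\nu_A$ is the law of $\sum_{j\in A}X_ja_j$, and $\nu$ is the law of $F$. Define
$$D_a\mu=[a]*\mu-\mu,\qquad \mathrm{ex}_\epsilon(a,\mu)=\sum_{y\in M}\big(|D_a\mu(y)|-\epsilon\mu(y)\big)_+ .$$
The *excess* $\mathrm{ex}_\epsilon$ is convex and $(2+\epsilon)$-Lipschitz in $\mu$, and nonincreasing in $\epsilon$. Convolving $\mu$ with a probability measure $\kappa$ cannot increase it, because $|D_a(\mu*\kappa)|\le|D_a\mu|*\kappa$. We use these facts freely.

Let $f$ be the sum of the labels selected before item $i$, and let $\mu=[f]*\nu_{\{j>i\}}$. The threshold in Algorithm 1 satisfies
$$q_i=\frac{p_i\,([a_i]*\mu)(y)}{(\mu+p_iD_{a_i}\mu)(y)},\qquad |q_i-p_i|\le p_i\,\frac{|D_{a_i}\mu(y)|}{\mu(y)}.\tag{1}$$
The inequality holds for any nonnegative $\mu$, since the denominator of $q_i$ is at least $(1-p_i)\mu(y)$.

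### 3.1 Accepting and Rejecting Items on the Fly

A small excess means that the other items hide item $i$, as in differential privacy. Dickens et al. (2022) proved a privacy statement in this spirit for cardinality sketches. We prove one for most items under every summary.

Let $I$ be an ordered list of items and $i\in I$. Put each other item of $I$ in a set $R$ independently with probability $\rho$. Define a random measure and the *exposure* of $i$ by
$$\mu_i^{I,\rho}=\Big[\sum_{j\in R,\,j<i}X_ja_j\Big]*\nu_{\{j\in R:\,j>i\}},\qquad d_i(I,\rho)=\tfrac12\mathbf E\,\|D_{a_i}\mu_i^{I,\rho}\|.$$

**Lemma 1.** $\sum_{i\in I}p_i\,d_i(I,\rho)^2\le H/\rho$.

*Proof.* Fix $R\subseteq I$ and let $F_R=\sum_{j\in R}X_ja_j$. By the chain rule for mutual information,
$$\sum_{i\in R}\mathrm I(X_i;F_R\mid X_j:\ j\in R,\ j<i)\le\ln|M|\le H.$$
Given the earlier bits, $F_R$ has some law $\mu$ if $X_i=0$, and law $[a_i]*\mu$ if $X_i=1$. By Pinsker's inequality, the information is at least $\frac12p_i(1-p_i)\|D_{a_i}\mu\|^2\ge p_i(\|D_{a_i}\mu\|/2)^2$. Now let $R$ contain each item with probability $\rho$, take expectations, and apply Jensen's inequality. □

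The next lemma turns constant exposure into exponentially small excess. It combines the extraction of Bernoulli parts (McDonald, 1979) with the privacy of binomial noise (Dwork et al., 2006).

**Lemma 2.** *Let $\alpha,\epsilon\in(0,1]$ and let $s$ be a positive integer. If $d_i(I,\alpha/s)\le2/3$, then $\mathbf E\,\mathrm{ex}_\epsilon(a_i,\mu_i^{I,\alpha})\le6e^{-\epsilon^2s/108}$.*

*Proof.* Write $a=a_i$. Assign the other items to $s$ blocks uniformly at random. The part of an $\alpha$-random set that lies in a given block is $(\alpha/s)$-random. Hence some fixed partition gives $\mu_i^{I,\alpha}=\mu_1*\dots*\mu_s$ with independent factors whose overlaps $o_b=1-\frac12\|D_a\mu_b\|$ satisfy $\sum_b\mathbf Eo_b\ge s/3$.

The measure $\kappa=\min(\mu_b,[a]*\mu_b)$ has mass $o_b$. It equals $[a]*\sigma$, where
$$\sigma(y)=\mu_b(y)\,\frac{\kappa(y+a)}{([a]*\mu_b)(y+a)}\le\mu_b(y)$$
on the support of $\mu_b$, and $\sigma=0$ elsewhere. With $\beta=([0]+[a])/2$ we get $\beta*\sigma=(\sigma+\kappa)/2\le\mu_b$. So $\mu_b$ is a mixture in which a component of weight $o_b$ has $\beta$ as a convolution factor.

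Expand the product of these mixtures. The expected excess is at most $\mathbf E\,\mathrm{ex}_\epsilon(a,\beta^{*Z})$, where $Z$ is a sum of independent Bernoulli variables with $\mathbf EZ\ge s/3$. By Chernoff's bound, $\Pr\{Z<s/6\}\le e^{-s/24}$.

The measure $\beta^{*z}$ is the image under $j\mapsto ja$ of the Binomial$(z,1/2)$ law $b_z$. With $u=z+1$, its excess is therefore at most
$$\sum_j\big(|b_z(j-1)-b_z(j)|-\epsilon b_z(j)\big)_+=\sum_j\frac{2b_u(j)}u\big(|2j-u|-\epsilon(u-j)\big)_+ .$$
A term vanishes unless $|2j-u|>\epsilon u/3$, so Hoeffding's inequality bounds the sum by $4e^{-\epsilon^2z/18}$. The excess never exceeds 2, so the total is at most $2e^{-s/24}+4e^{-\epsilon^2s/108}$. □

**Theorem 1.** *Let $\alpha,\epsilon\in(0,1]$ and $\lambda\ge1$. In any ordered list $I$, the items with $\mathbf E\,\mathrm{ex}_\epsilon(a_i,\mu_i^{I,\alpha})>e^{-\lambda}$ satisfy $\sum p_i\le750H\lambda/(\alpha\epsilon^2)$.*

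*Proof.* Take $s=\lceil108(\lambda+2)/\epsilon^2\rceil\le325\lambda/\epsilon^2$. By Lemma 2 these items have $d_i(I,\alpha/s)>2/3$. By Lemma 1 their probabilities sum to at most $9Hs/(4\alpha)$. □

### 3.2 Sketching the Law of the Summary

Fix $\ell\ge\ln4n$. With $C$ a large absolute constant, set
$$\Lambda=40(H+\ell),\quad \eta=e^{-\Lambda},\quad \theta=e^{-4\ell},\quad T=4\lceil\log_2n\rceil,\quad \gamma=\frac1{30T},\quad \epsilon_0=\frac\gamma{20\Lambda},$$
$$w=\Big\lceil\frac{CH\Lambda^4}{\gamma^2}\Big\rceil,\quad K=\lceil3\Lambda\rceil,\quad s_0=\Big\lceil\frac{108(9\Lambda+2)}{\epsilon_0^2}\Big\rceil,\quad N=\Big\lceil\frac{4HTs_0}p\Big\rceil .$$
We assume $n>N$, since otherwise all items can be stored. Then $T\le\Lambda\le n$ and $\eta\le\epsilon_0$. A probability is *negligible* if it is at most $n^32^H\sqrt\eta$, which is at most $e^{-17\ell}$.

A *table* is a $w\times w$ array over $M$, initially zero. To insert item $j$, choose a uniformly random row and add $a_j$ to each entry of that row independently with probability $p_j$. After a list $A$ has been inserted, let $\hat\nu_A$ be the law of the sum of one uniformly chosen entry from each row. This is a product-form estimator (Kuntz et al., 2022), and $\mathbf E\hat\nu_A=\nu_A$. To bound its relative error we use Freedman's inequality.

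**Lemma 3.** (Freedman, 1975) *If a martingale has increments at most $b$ in absolute value and conditional variances summing to at most $v$, it ever moves a distance $x$ from its start with probability at most $2\exp(-x^2/(2v+2bx/3))$.*

**Theorem 2.** *Let $A$ be an ordered list of items and $B$ a disjoint set of items. Suppose that $\mathrm{ex}_{\epsilon_0}(a_j,\nu_{A_{>j}\cup B})\le\eta^7$ for all $j\in A$. Then with probability at least $1-\eta$,*
$$|(\hat\nu_A*\nu_B)(y)-\nu_{A\cup B}(y)|\le\gamma\,\nu_{A\cup B}(y)+\eta\qquad\text{for all }y\in M.\tag{2}$$

*Proof.* Number the items of $A$ from 1, and let $I$ be $A$ followed by $B$. For $j\in A$, let $\epsilon_j$ be the least $\epsilon\ge\eta$ with $\mathbf E\,\mathrm{ex}_\epsilon(a_j,\mu_j^{I,1})\le\eta^7$. The hypothesis gives $\epsilon_j\le\epsilon_0$, and Theorem 1 gives
$$\sum_jp_j\epsilon_j^2\le n\eta^2+\int_\eta^12\epsilon\,\frac{5250H\Lambda}{\epsilon^2}\,d\epsilon=O(H\Lambda^2).\tag{3}$$

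Since $2^H\eta^2\le\eta$, it suffices to show that (2) fails at a fixed $y$ with probability at most $\eta^2$. Let $Z_j=(\hat\nu_{A_{\le j}}*\nu_{A_{>j}\cup B})(y)$. This is a martingale from $Z_0=\nu_{A\cup B}(y)$ to the estimate. If $Z_0\le\eta^3$, Markov's inequality suffices. Assume $Z_0>\eta^3$.

Consider the table just before $j$ is inserted. Let $J\in\{1,\dots,w\}^w$ be a uniform choice of one entry per row, let $f_J$ be the sum of these entries, and put $\mu_J=[f_J]*\nu_{A_{>j}\cup B}$. If $j$ goes to row $r$ with Bernoulli bits $\xi_1,\dots,\xi_w$, then
$$Z_j-Z_{j-1}=\sum_u(\xi_u-p_j)c_{ru},\qquad c_{ru}=\mathbf E_J\big[\mathbf 1_{J_r=u}\,D_{a_j}\mu_J(y)\big].$$
This increment is at most $G=\mathbf E_J|D_{a_j}\mu_J(y)|$ in absolute value.

To bound its variance, assume $G>0$ and let $\pi$ be the law of $J$ with density $|D_{a_j}\mu_J(y)|/G\le1/G$. Its marginals $\pi_r$ satisfy $|c_{ru}|\le G\pi_r(u)$. Write KL for relative entropy with respect to the uniform law. Superadditivity gives $\sum_r\mathrm{KL}(\pi_r)\le\mathrm{KL}(\pi)\le\ln(1/G)$, and Pinsker's inequality gives $\sum_u\pi_r(u)^2\le1/w+2\,\mathrm{KL}(\pi_r)$. The conditional variance is therefore at most
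$$\frac{p_j}w\sum_{r,u}c_{ru}^2\le\frac{p_j}w\,G^2\big(1+2\ln(1/G)\big).\tag{4}$$
The right side increases with $G$ on $(0,1]$.

Stop the martingale before step $j$ if $Z_{j-1}>2Z_0$ or $\mathbf E_J\,\mathrm{ex}_{\epsilon_j}(a_j,\mu_J)>\eta^4$. For each fixed $J$, the measure $\mu_J$ is distributed as $\mu_j^{I,1}$. So the second condition ever occurs with probability at most $n\eta^3$. Before stopping, the inequality $Z_{j-1}\ge\frac12\mathbf E_J\mu_J(y)$ gives
$$G\le2\epsilon_jZ_{j-1}+\eta^4\le5\epsilon_jZ_0 .$$
Here $\eta^4\le5\epsilon_jZ_0\le1$. The increments are thus at most $\gamma Z_0/(4\Lambda)$. By (3) and (4), the variances sum to $O(H\Lambda^3Z_0^2/w)$, which is at most $\gamma^2Z_0^2/(12\Lambda)$ when $C$ is large.

By Lemma 3, the stopped martingale stays within $\gamma Z_0$ of $Z_0$ except with probability $2\eta^3$. In that case the first stopping condition never occurs. The failure probability is at most $(n+2)\eta^3\le\eta^2$. □

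Theorem 2 is not yet enough. Its relative error is about $1/\log n$, whereas the differences in (1) have relative size about $k^{-1/2}$. The next lemma shows that a convolution of logarithmically many coarse approximations preserves these fine differences.

Call $\mu'$ *close* to $\mu$ if $\|(|\mu'-\mu|-3\gamma\mu)_+\|\le3\cdot2^H\eta$. For measures indexed by a set $Q$, the superscript $Q$ denotes their convolution.

**Lemma 4.** *Let $|Q|\le T$, and let $\kappa,\mu^c,\tilde\mu^c$ $(c\in Q)$ be probability measures with $\tilde\mu^c$ close to $\mu^c$. Let $1/n\le\epsilon\le1$. If $\mathrm{ex}_\epsilon(a,\kappa*\mu^{Q\setminus V})\le x$ for all $V\subseteq Q$ with $|V|\le T/4$, then*
$$\mathrm{ex}_{2\epsilon}(a,\kappa*\tilde\mu^Q)\le2x+\theta/2.$$

*Proof.* Choose signed measures $\sigma^c$ with $|\sigma^c|\le3\gamma\mu^c$ and $\|\tilde\mu^c-\mu^c-\sigma^c\|\le3\cdot2^H\eta$. Put $\phi=\kappa*\mu^Q$ and
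$$\psi=\kappa*(\mu+\sigma)^Q=\sum_{V\subseteq Q}\sigma^V*\kappa*\mu^{Q\setminus V}.$$
Since $3\gamma T=0.1$, we have $\psi\ge0.9\phi$. Telescoping gives $\|\kappa*\tilde\mu^Q-\psi\|\le4T2^H\eta\le\theta/8$.

Apply $D_a$ to the term indexed by $V$. If $|V|\le T/4$, let it act on the factor $\kappa*\mu^{Q\setminus V}$. The absolute value of the result is at most $(3\gamma)^{|V|}(\epsilon\phi+\chi_V)$ for a measure $\chi_V$ of mass at most $x$. If $|V|>T/4$, it is at most $(3\gamma)^{|V|}(\phi+[a]*\phi)\le(3\gamma)^{|V|}(3\phi+\chi_\emptyset)$. Moreover,
$$\sum_V(3\gamma)^{|V|}\le e^{0.1},\qquad \sum_{|V|>T/4}(3\gamma)^{|V|}\le\sum_{v>T/4}10^{-v}\le\frac1{9n}.$$
Hence $|D_a\psi|\le(e^{0.1}+1/3)\epsilon\phi+\chi\le2\epsilon\psi+\chi$, where $\|\chi\|\le2x$. The excess $\mathrm{ex}_{2\epsilon}$ is 4-Lipschitz, which completes the proof. □

### 3.3 The Algorithm

Each item receives one of $T$ colors uniformly at random and enters a buffer of capacity $N$. When the buffer overflows, its least exposed item *departs*. Exposures are computed in arrival order, which also breaks ties. The order of departure is therefore deterministic, and we number the departing items $1,\dots,n-N$ in this order. Time $t$ refers to the $t$-th departure, and $B_t$ is the buffer after it.

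Let $S_{i,t}=\{i+1,\dots,t\}\cup B_t$. These sets increase with $t$. Let $\nu^c_{i,t}$ be the law of the summary of the items of color $c$ in $S_{i,t}$.

A *sketch* consists of $T$ independent tables, one for each color. A sketch of item $i$ receives every item that departs after $i$. At time $t$ it yields an unbiased estimate $\hat\nu^c$ of $\nu^c_{i,t}$: the measure of table $c$, convolved with the exact law for the buffered items of color $c$. We write $\hat\nu$ for the convolution over all colors. The sketch is *accurate* if (2) holds for every color. *Global* sketches receive all departing items and correspond to $i=0$.

Every wait-listed item owns $K+1$ independent sketches, the first of which is its *monitor*. It also stores its key $U_i$ and
$$g_i=\sum_{j<i:\ U_j<p_j/4}a_j,$$
a part of the summary that is already certain. Item $i$ *passes at* $\epsilon$ if its monitor satisfies
$$\mathrm{ex}_\epsilon(a_i,[g_i]*\hat\nu^Q)\le\theta\quad\text{for every set $Q$ of $T/2$ colors.}$$
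Its *width* $\Delta_{i,t}$ is the least power of two in $[1/n,1/8]$ at which it passes at time $t$, or $1/8$ if there is none.

The final decisions use a procedure $\mathrm{Select}(V)$, which is given sketches $\omega_0,\dots,\omega_K$ and a weight function $V$. It tries $r=1,\dots,K$ in turn, returning $\omega_r$ with probability $\min(1,V(\omega_r)/(2V(\omega_0)))$. Reweighting an unbiased estimate in order to sample exactly is the pseudo-marginal idea (Andrieu & Roberts, 2009).

**Algorithm 2** ScaCS

```
Scan:
  Start with an empty buffer B, an empty waiting list W,
  and K+1 empty global sketches.
  for each arriving item do
      Color it at random and add it to B.
      if |B| > N then
          Remove the item of least exposure d(B, 1/(T s_0)). Call it t.
          Insert t into the global sketches and all sketches held in W.
          Add t to W with a uniform key U_t, g_t and K+1 empty sketches.
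          for each i in W with |U_i − p_i| > 4 p_i Δ_{i,t} do
              Accept i if U_i < p_i, and reject it otherwise.
              Delete i and its sketches from W.
Target(C):
  Select a global sketch with weight V = ν̂(C).
  Draw y from its ν̂ conditioned on C.
Finish(y):
  for each i in W, in increasing order, do
      Let f_i be the sum of the labels of accepted items j < i.
      For a sketch of i, put μ = [f_i] * ν̂ and V = (μ + p_i D_{a_i} μ)(y).
      Select a sketch with weight V, and compute q_i from its μ by (1).
      Accept i if U_i < q_i, and reject it otherwise.
  Sample the items of B from their law given that the total is y.
```

If a step is undefined or Select returns nothing, the output is arbitrary. To compute $f_i$, the scan keeps the sum of all accepted labels, and for each $i\in W$ the sum of those accepted labels that precede $i$.

Call the coloring *good* if $\mathrm{ex}_{\epsilon_0}(a_j,\nu^c_{j,j})\le\eta^7$ for every departing item $j$ and every color $c$.

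**Lemma 5.** *The coloring is good except with probability $nT\eta^2$. Given a good coloring, any fixed sketch is accurate at any fixed time except with probability $T\eta$.*

*Proof.* By Lemma 1 and the choice of $N$, a departing item $j$ has exposure at most $1/2$. The items of color $c$ form a $(1/T)$-random subset $R$ of $B_j$, and $\nu_R$ is the conditional mean, given $R$, of the random measure in Lemma 2. That lemma and convexity give $\mathbf E\,\mathrm{ex}_{\epsilon_0}(a_j,\nu^c_{j,j})\le\eta^9$. Markov's inequality proves the first claim. Since $S_{j,t}\supseteq B_j$, a good coloring supplies the hypothesis of Theorem 2 for every table. □

**Lemma 6.** *Fix a good coloring. Let $\omega$ be a sketch or an independent pair of sketches, and let $\hat\nu$ be the convolution of all its estimates. Let $V(\omega)=\sum_z\hat\nu(z)h(z)$ with $0\le h\le1$, and suppose $\bar V=\mathbf EV\ge\sqrt\eta$. Given an accurate $\omega_0$, the output of $\mathrm{Select}(V)$ is within total variation $3T\sqrt\eta$ of the tilted law $V(\omega)\Pr(d\omega)/\bar V$.*

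*Proof.* Convolving at most $2T$ bounds of the form (2) shows that an accurate $\omega$ has
$$|V(\omega)-\bar V|\le0.07\bar V+3T2^H\eta\le0.1\bar V.$$
Inaccuracy has probability at most $2T\eta$. So each trial succeeds with probability at least $1/3$, and all fail with probability at most $\eta$. On success, the output has density proportional to $\min(V,2V(\omega_0))/\bar V$. This is at most the tilted density, and equal to it for accurate $\omega$. The missing mass is at most $2T\eta/\bar V\le2T\sqrt\eta$. □

We record one consequence of Lemma 4. If the monitor of $i$ is accurate at time $t$ and $1/n\le\epsilon\le1$, then
$$\mathrm{ex}_\epsilon(a_i,[g_i]*\nu^{Q}_{i,t})\le\theta/4\ \text{ for all }|Q|=T/4\quad\Longrightarrow\quad i\text{ passes at }2\epsilon.\tag{5}$$
For the analysis, imagine that deleted sketches continue to be updated. Let $\mathcal G$ be the event that the coloring is good and all monitors are accurate at all times. By Lemma 5, its complement has negligible probability.

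**Theorem 3.** *With probability at least $1-e^{-\ell}$, we have $|W|=O(\sqrt{kH\ell}+\ell)$ throughout the scan.*

*Proof.* Let $I_t$ be the list $1,\dots,t$ followed by $B_t$. Let $\epsilon_{i,t}$ be the least $\epsilon\in[1/n,1]$ with $\mathbf E\,\mathrm{ex}_\epsilon(a_i,\mu_i^{I_t,1/4})\le e^{-13\ell}$, or 1 if there is none. These numbers are deterministic. By Theorem 1,
$$\sum_{i\le t}p_i\epsilon_{i,t}\le1+\int_{1/n}^1\min\{k,\,O(H\ell/\epsilon^2)\}\,d\epsilon=O(1+\sqrt{kH\ell}).\tag{6}$$

For a fixed set $Q$ of $T/4$ colors, $[g_i]*\nu^Q_{i,t}$ is distributed exactly as $\mu_i^{I_t,1/4}$. There are at most $n^22^T\le n^7$ triples $(i,t,Q)$. By Markov's inequality, except with probability $4n^7e^{-9\ell}\le4e^{-2\ell}$, the premise of (5) holds at $\epsilon_{i,t}$ whenever $\epsilon_{i,t}<1$. On $\mathcal G$ it follows that $\Delta_{i,t}\le4\epsilon_{i,t}$ for all $i\le t$.

Every item waiting at time $t$ then has $|U_i-p_i|\le16p_i\epsilon_{i,t}$. For fixed $t$ these events are independent, and (6) bounds their expected number up to a factor 32. By Chernoff's bound their number is $O(\sqrt{kH\ell}+\ell)$ except with probability $e^{-3\ell}$. A union bound over $t$ completes the proof. □

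**Theorem 4.** *Let $\mathrm{err}(y)$ be the total variation distance between the output of Scan followed by Finish$(y)$ and the law of $X$ given $F=y$. Then $\sum_y\nu(y)\,\mathrm{err}(y)\le e^{-\ell}$.*

*Proof.* Draw $Y\sim\nu$ independently of the scan. We must show that the output and $Y$ are jointly within $e^{-\ell}$ of $(X,F)$. We compare ScaCS with two processes that share its colors, keys, monitors and target $Y$.

- The *lazy* process makes no decision during the scan and runs Finish on all departed items.
- The *ideal* process does the same, but replaces Select by an exact draw $\omega_i^*$ from the tilted law.

*The ideal process is exact.* Condition on the colors. Sketches are unbiased, so item $i$ is accepted with probability $\mathbf E[Vq_i]/\mathbf E[V]$, which is the threshold of Algorithm 1. Thus the ideal output and $Y$ have the law of $(X,F)$.

In particular, given the colors and the earlier decisions, $Y$ has the law $y\mapsto\bar V_i(y)$, where $\bar V_i(y)$ is the mean weight at step $i$ for target $y$. This has two consequences. First, $\Pr\{\bar V_i(Y)<\sqrt\eta\}\le2^H\sqrt\eta$. Second, $(\omega_i^*,Y)$ has conditional law
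$$\Pr(d\omega)\,(\mu+p_iD_{a_i}\mu)(y),\qquad \mu=[f_i]*\hat\nu_\omega .\tag{7}$$
So $\omega_i^*$ is marginally an ordinary sketch. Given a good coloring, it is accurate except with probability $T\eta$.

*The lazy process agrees with the ideal one.* At step $i$, the $K$ sketches of $i$ other than its monitor have not yet been used. By Lemma 6, the two processes can be coupled step by step to choose identical sketches, except on a few events of negligible probability.

*ScaCS agrees with the lazy process.* It suffices to show, in the ideal process, that
$$|q_i-p_i|\le4p_i\Delta_{i,t}\qquad\text{for all }i\le t.\tag{8}$$
Indeed, every decision made during the scan then agrees with the rule $U_i<q_i$. The decisions in Finish agree by induction on $i$.

With $\mu$ as in (7), let $\epsilon^*$ be the least $\epsilon\ge1/n$ such that $\mathrm{ex}_\epsilon(a_i,\mu)\le3\theta$. Call $i$ *unlucky* if $\epsilon^*$ exists and $|D_{a_i}\mu(Y)|>2\epsilon^*\mu(Y)$. At points satisfying this inequality, the summand of the excess is at least $\max(\epsilon^*\mu,|D_{a_i}\mu|/2)$. By (7), $i$ is unlucky with probability at most $3\theta(n+1)$. Hence some item is unlucky with probability at most $6e^{-2\ell}$.

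Assume that $\mathcal G$ holds, every $\omega_i^*$ is accurate, and no item is unlucky. We prove (8) by induction on $i$. For $j<i$, (8) gives $q_j\ge p_j/2$, so every item counted in $g_i$ was accepted. Thus $f_i=g_i+f'$ for some $f'\in M$.

Fix $t\ge i$. The coloring is good, so the premise of (5) holds at $\epsilon=1/16$. Item $i$ therefore passes at $1/8$, and hence at $\Delta=\Delta_{i,t}$.

Let $\mu^c$ be the monitor's estimate at time $t$, convolved with the exact law for the items of color $c$ that arrive later. Let $\tilde\mu^c$ be the estimate given by $\omega_i^*$. Each differs from $\nu^c=\nu^c_{i,n-N}$ by at most $\gamma\nu^c$ plus a measure of mass at most $2^H\eta$. It follows that $\tilde\mu^c$ is close to $\mu^c$.

Since $i$ passes at $\Delta$ and convolution does not increase the excess, $\mathrm{ex}_\Delta(a_i,[f_i]*\mu^Q)\le\theta$ whenever $|Q|\ge T/2$. Lemma 4, applied to all $T$ colors, gives $\mathrm{ex}_{2\Delta}(a_i,\mu)\le3\theta$. So $\epsilon^*\le2\Delta$. As $i$ is not unlucky, (1) yields (8).

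The exceptional probabilities sum to less than $e^{-\ell}$. □

We can now prove the main result.

**Theorem 5.** *Let $L\ge0$, $0<\delta<1$ and $\ell=L+\ln(4n/\delta)$. For every stream and every $\mathcal C$ with $\Pr\{F\in\mathcal C\}\ge e^{-L}$, the output of ScaCS is within total variation $\delta$ of the law of $X$ given $F\in\mathcal C$. The scan does not use $\mathcal C$. With probability at least $1-\delta$, at most*
$$O(\sqrt{kH\ell})+O\big(H(H+\ell)^3(\log n)^3/p\big)$$
*items are undecided at any time, and the storage is $(\sqrt k+1/p)(H+\ell)^{O(1)}$.*

*Proof.* If the global sketch had the exact tilted law, Target would return $y\in\mathcal C$ with probability $\mathbf E\hat\nu(y)/\nu(\mathcal C)=\nu(y)/\nu(\mathcal C)$, whatever the colors. Given the colors, the global sketches are independent of the rest of the scan. Also $\nu(\mathcal C)\ge\sqrt\eta$. By Lemmas 5 and 6, at negligible cost we may replace the target by an independent draw from $\nu(\cdot\mid\mathcal C)$. By Theorem 4, the remaining error is at most
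$$\sum_{y\in\mathcal C}\frac{\nu(y)}{\nu(\mathcal C)}\,\mathrm{err}(y)\le e^{L-\ell}=\frac\delta{4n}.$$

The undecided items are those in $W$ and the buffer, so Theorem 3 and the value of $N$ give their number. Each waiting item carries $O(KTw^2)$ elements of $M$. Section 5.1 shows that the working space obeys the same bound. □

### 3.4 ScaCS in Parallel Environments

Suppose the data are divided arbitrarily among $P\le n$ mappers that do not communicate during the scan.

**Theorem 6.** *The distributional guarantee of Theorem 5 holds in this setting. With probability at least $1-\delta$, there are $O(\sqrt{PkH\ell})+P(H+\ell)^{O(1)}/p$ undecided items in total.*

*Proof.* Each mapper scans its own part. The proofs above use $n$ only as an upper bound on the length of the stream. Place the mappers at the leaves of a balanced binary tree, and let each keep an independent batch of $K+1$ global sketches for every level.

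Sketches of disjoint parts are merged by adding their tables entrywise and uniting their buffers. The result is distributed as a sketch of the concatenated list. The hypothesis of Theorem 2 still holds, because the sets $A_{>j}\cup B$ only grow.

Run Target at the root. Given the total $y$ of a node, use Select to choose a pair of sketches of its two children, with weight $(\hat\nu_1*\hat\nu_2)(y)$. Draw the children's totals from $\hat\nu_1\otimes\hat\nu_2$, conditioned on summing to $y$. Under the tilted law this split is exact. Finally, run Finish at each leaf.

Suppose first that the root total has law $\nu$. With exact splits, every node's total has its unconditional law, so its mean weight is below $\sqrt\eta$ with probability at most $2^H\sqrt\eta$. Lemma 6 and Theorem 4 then bound the average error by $2Pe^{-\ell}$. As in Theorem 5, conditioning on $\mathcal C$ multiplies this by at most $e^L$, giving at most $\delta/2$. The count of undecided items follows from Theorem 3 and the Cauchy–Schwarz inequality. □

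## 4 Stratified Sampling with Overlapping Strata

Let $S_1,\dots,S_m$ be arbitrary sets of items, with each item in at most $\tau$ of them. Let $1\le k\le n/2$ be an integer and set $p_i=p=k/n$. Exact proportional allocation may be infeasible. We call a set $Z$ of $k$ items *proportional* if
$$\big|\,|Z\cap S_j|-p|S_j|\,\big|<\tau+1\qquad\text{for all }j.$$
To apply Theorem 5 we need to know that proportional sets are never too rare. We count vertices of a section of the cube, as Bárány & Lovász (1982) did for central sections by a topological method, and then round in the manner of Beck & Fiala (1981).

**Lemma 7.** *For every system of strata, a Bernoulli$(p)$ sample is a proportional set with probability at least $\frac12(2n\ln4n)^{-(m+1)}$.*

*Proof.* Let the rows of $A$ be a basis for the span of $\mathbf 1$ and the indicators of the strata. There are $d\le m+1$ rows. A *basic pair* $(J,x)$ consists of a set $J$ of $d$ independent columns and a point $x\in[0,1]^n$ that satisfies $Ax=pA\mathbf 1$ and is integral outside $J$.

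Give the items independent keys $\xi_i$ with $\Pr\{\xi_i\le z\}=e^z/(1+e^z)$. Minimize $\sum_i\xi_ix_i$ over $x\in[0,1]^n$ with $Ax=pA\mathbf 1$. By linear programming duality, some basic pair is *optimal* in the following sense. Let $z$ be the vector in the row space that agrees with $\xi$ on $J$. Then for $i\notin J$, we have $\xi_i\le z_i$ if $x_i=1$, and $\xi_i\ge z_i$ if $x_i=0$.

Fix a basic pair and condition on the keys in $J$. The pair is optimal with probability $\prod_{i\notin J}e^{x_iz_i}/(1+e^{z_i})$. Since $z$ is in the row space, $\sum_ix_iz_i=p\sum_iz_i$. Hence
$$\prod_{i=1}^n\frac{e^{x_iz_i}}{1+e^{z_i}}=\prod_{i=1}^n\frac{e^{pz_i}}{1+e^{z_i}}\le p^k(1-p)^{n-k}=:\pi .$$
The conditional probability is thus at most $\pi\prod_{i\in J}(1+e^{\xi_i})e^{-x_i\xi_i}$. Each factor, multiplied by the density of $\xi_i$, equals $e^{(1-x_i)\xi_i}/(1+e^{\xi_i})\le1$.

So with probability at most $\pi(2\ln4n)^d$, the pair is optimal and all keys lie in $[-\ln4n,\ln4n]$. All keys lie in this interval with probability at least $1/2$. There are therefore at least $\frac12\pi^{-1}(2\ln4n)^{-d}$ basic pairs.

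Next we round $x$. If it has $u>0$ fractional coordinates, then $u\ge2$, because its coordinates sum to $k$. Consider the strata with at least $\tau+2$ fractional coordinates. There are none if $u<\tau+2$, and at most $\tau u/(\tau+2)\le u-2$ otherwise. Preserving their sums and the total imposes at most $u-1$ equations. We can therefore move the fractional coordinates until one more becomes integral, and repeat.

A stratum's sum changes only once it has at most $\tau+1$ fractional coordinates, so the final set is proportional. This set and $J$ determine $x$, so each set arises from at most $n^d$ pairs. Each set of size $k$ has probability $\pi$. □

**Theorem 7.** *For any $m$ strata and any $\delta\in[n^{-m},1)$, ScaCS draws in one pass a sample within total variation $\delta$ of the uniform distribution on proportional sets. With probability at least $1-\delta$, it leaves*
$$O(m\sqrt k\log n)+(m\log n)^{O(1)}/p$$
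*items undecided and uses $(\sqrt k+1/p)(m\log n)^{O(1)}$ storage. The stratum sizes need not be known in advance.*

*Proof.* Take $M=\mathbb Z_{n+1}^{m+1}$, recording the sample size and the $m$ stratum counts. Then $H=O(m\log n)$. Count the stratum sizes during the scan and form $\mathcal C$ at its end. By Lemma 7, Theorem 5 applies with $L=O(m\log n)$. □

The same bounds hold for any exact quotas that have probability $n^{-O(m)}$. If the quotas are the counts of an independent Bernoulli sample, Theorems 3 and 4 apply directly with $\ell=\ln4n$. The leading term is then $O(\sqrt{mk}\log n)$ and the average error is below $1/n$. Up to a logarithm, this is Meng's bound for disjoint strata.

## 5 Implementation and Lower Bounds

### 5.1 Implementation

We assume that listing $M$, adding in $M$ and testing membership in $\mathcal C$ take $H^{O(1)}$ space, and that the $p_i$ have $O(\log n)$ bits. As in ScaSRS, a random key counts as one word.

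No measure on $M$ has to be written down. One value of a convolution of $u$ measures can be computed by splitting the factors in half, summing over pairs of elements, and recursing to depth $\lceil\log_2u\rceil$. Here $u=O(N+Tw)$, and all numbers are rationals with $O(u\log n)$ bits. Excesses and exposures are finite sums formed from such values. The working space is therefore $(H+\ell)^{O(1)}/p$.

To save time, exposures can be estimated within $1/12$ from $O(\Lambda)$ independent trials. Except with negligible probability, every departing item then has exposure at most $2/3$, which is all that Lemma 2 requires. The analysis applies conditionally on the resulting order. The total work is $n^{O(1)}2^{O(H\log(\Lambda/p))}$ operations. Polynomial time is impossible in general unless NP = RP, because exact cover is a special case with $H$ and $L$ polynomial in the input size.

### 5.2 Lower Bounds

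We need a reverse Chernoff bound.

**Lemma 8.** (Klein & Young, 2015) *Let $Z$ be Binomial$(u,p)$, with $p,\epsilon\in(0,1/2]$ and $\epsilon^2pu\ge3$. Each of the events $Z\ge(1+\epsilon)pu$ and $Z\le(1-\epsilon)pu$ has probability at least $e^{-9\epsilon^2pu}$.*

In the next theorem all $p_i$ equal $p$, and the constraint is known in advance. The algorithm only has to output some acceptable sample with probability $0.9$, on every stream whose acceptance probability is at least $e^{-L}$.

**Theorem 8.**

1. *Let $n=mu+1$ and $54+2\ln(1/p)\le L\le4pu$. For some constraint with $H=O(m\log n)$, every one-pass algorithm has $\Omega(\sqrt{kmL})$ undecided items in expectation at some time, even with unlimited memory.*
2. *Let $n\ge2/p$. For some constraint with $H=O(\log n)$ and $L=O(\log(1/p))$, every one-pass algorithm needs $\Omega(1/p)$ bits.*
3. *Let $p=1/2$. For some order-dependent streaming test with $O(\log n)$ bits and $L=O(\log n)$, every one-pass algorithm needs $\Omega(n)$ bits.*

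*Proof.* (1) The stream consists of $m$ disjoint strata of size $u$, followed by one query item of type $(j,+)$ or $(j,-)$. Put $\epsilon=\sqrt{L/(18pu)}$. A sample is acceptable if it contains exactly one query item and its count in the queried stratum is at least $(1+\epsilon)pu$ or at most $(1-\epsilon)pu$, according to the sign. This takes $3m$ counters. By Lemma 8, the acceptance probability is at least $pe^{-L/2}\ge e^{-L}$.

Just before the query, let stratum $j$ have $A_j$ accepted and $W_j$ undecided items. Their law does not depend on the query. Hence each of the events $A_j\le(1-\epsilon)pu$ and $A_j+W_j\ge(1+\epsilon)pu$ has probability at least $0.9$. So $\mathbf EW_j\ge1.6\,\epsilon pu$, and we sum over $j$.

(2) Deciding whether Alice's and Bob's subsets of $\{1,\dots,u\}$ intersect takes $\Omega(u)$ bits of randomized communication (Kalyanasundaram & Schnitger, 1992). Let $u=\lfloor1/p\rfloor$. The stream lists Alice's elements and then Bob's, with each part padded to a fixed length by items of label 0. A sample is acceptable if it contains exactly one element from each player and the two are equal. Two counts and two sums check this.

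If the sets intersect, the acceptance probability is at least $p^2(1-p)^{2u}\ge p^2/16$. Alice runs the algorithm and sends its memory. Bob finishes the run and sends back his accepted element, which Alice checks.

(3) Let $u=2^h$, and put $h$ address items before the two padded lists. The test reads the sampled address items as a number $z\in\{1,\dots,u\}$. It accepts if both players' copies of $z$ then appear in the sample. It uses $h+O(1)$ bits, and it accepts with probability at least $2^{-h-2}$ if the sets intersect.

Alice sends the memory and the address decisions made so far. Bob finishes the run and learns $z$, which both players check. Since $n=\Theta(u)$, the memory is $\Omega(n)$. □

## 6 Conclusion

We showed that the accept, reject or wait-list strategy works for every constraint that has a small mergeable summary and is not too rare. The waiting list has leading term $\sqrt{kH\ell}$, against a lower bound of order $\sqrt{kHL/\log n}$. Both the additive $1/p$ in the storage and the independence of order are necessary. In particular, overlapping strata need only storage polynomial in their number.

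We have not optimized the polynomial factors, and ScaCS as stated is not a practical algorithm. It remains open which families of constraints admit a fast implementation, and whether proportional allocation always allows $\sqrt{mk}$ in place of $m\sqrt k$.
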